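\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{A Cube-root Barrier for Penalized Stochastic Gradient Descent\\ in One-shot Learning of Neural Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

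\begin{document}
\maketitle

\begin{abstract}
One-shot methods for optimal control under uncertainty train a surrogate of the state together with the control, using stochastic gradient descent with step sizes $\beta_k$ and increasing penalty parameters $\lambda_k$. We prove a lower bound for this iteration. We consider discretized linear-quadratic problems, surrogates with bounded smooth features and a linear output layer, a random initial point with full support, and prescribed schedules with $\beta_k\lambda_k$ below a stability constant. Under two nondegeneracy conditions we show that $\sum_k\beta_k/\lambda_k<\infty$, the usual hypothesis of convex penalty schemes, drives the control to zero with positive probability. We deduce that no such schedule makes the iterates converge to an exact solution at a rate $O(k^{-\rho})$ with $\rho>1/3$, almost surely or in root mean square. Heavy ball momentum with a fixed parameter does not change this. The exponent is sharp: in an example with one sigmoid neuron, every $\rho<1/3$ is attained almost surely from every initial point. In the same example, a separate step size for the hidden weight attains every $\rho<1/2$.
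\end{abstract}

\noindent{\footnotesize{\bf Keywords.} Surrogate Learning, Optimization under Uncertainty, Penalty Methods, Stochastic Gradient Descent, Lower Bounds}

\section{Introduction}

The main expense in controlling a partial differential equation (PDE) with random coefficients is that the equation must be solved for many samples and many controls. Guth, Schillings and Weissmann \cite{GSW} avoid these solves. They replace the state by a surrogate, penalize its residual, and update the control and the surrogate together by stochastic gradient descent (SGD), while the penalty parameter $\lambda_k$ increases.

Their convergence theory for SGD concerns penalty parameters with a finite limit. It gives mean square convergence for linear surrogates, and a stationarity result without a rate in the non-convex case. They ask for rates for neural networks \cite[Section~6.2]{GSW}. They also observe that ADAM trains their network much better than SGD, and suggest studying momentum in order to understand this \cite[Section~8]{GSW}.

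To reach the optimal control itself, one has to let $\lambda_k\to\infty$. In this article we ask which rate can then be obtained with a neural surrogate, in the favourable situation where the network can represent the optimal state exactly.

The obstruction comes from the homogeneity of the state equation. Whatever the hidden weights are, the residual vanishes if the control and the output weights are zero. While the features are still poor, the penalty therefore shrinks the control and the output weights to size $1/\lambda_k$. The gradient with respect to the hidden weights then has size $1/\lambda_k$ as well, so with step sizes $\beta_k$ these weights travel a total distance of order $\sum_k\beta_k/\lambda_k$. Reliable training requires this series to diverge. On the other hand, an error $\delta_k$ requires roughly $\beta_k\lesssim\delta_k^2$ because of the noise, and $1/\lambda_k\lesssim\delta_k$ because of the penalty bias. Together these suggest $\sum_k\delta_k^3=\infty$, which is what we prove.

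\subsection{Literature Overview}

Gradient dynamics with a growing penalty are well understood for convex problems. The key hypothesis of Attouch and Czarnecki \cite{AC} reduces, for the squared distance penalty, to $\int^\infty \mathrm dt/\lambda(t)<\infty$. Its discrete form $\sum_k\beta_k/\lambda_k<\infty$ underlies the convergence theory of gradient and inertial penalty schemes \cite{BCN,Pey}. We show that this same condition makes the one-shot iteration fail for neural surrogates. For convex problems with almost sure linear constraints, Fercoq, Alacaoglu, Necoara and Cevher \cite{FANC} showed that an averaged penalty method has the rates of unconstrained SGD up to logarithms. In their strongly convex case, $\beta_k\asymp 1/k$ and $\lambda_k\asymp k$.

For non-convex problems with stochastic constraints, single-loop quadratic penalty methods have complexity bounds for finding approximate Karush--Kuhn--Tucker points; see \cite{AW,CGR} and the references therein. Guarantees of this kind do not exclude the failure studied here, because the points with zero control to which the iteration converges are local minimizers of the constrained surrogate problem.

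It is known that a large least-squares penalty can spoil a control problem discretized in a fixed trial space \cite{BG}. Training failures and trivial solutions have been observed for physics-informed networks \cite{KGZKM,LP}. Our condition on the schedule is similar in spirit to Hajek's condition for simulated annealing \cite{Hajek}, although no energy barrier is involved. We are not aware of an earlier lower bound on the rate of the one-shot iteration that goes beyond the Monte Carlo exponent $1/2$.

\subsection{Outline of the paper}

We work with discretized linear-quadratic problems and with surrogates that have bounded smooth features and a linear output layer. Schedules are deterministic, $\lambda_k$ is nondecreasing, $\sum_k\beta_k=\infty$, and $\beta_k\lambda_k$ stays below an explicit constant. Two nondegeneracy conditions are used: sampling noise is present at the optimum, and for some hidden weights only the zero control and zero output weights are feasible. The contributions are as follows.
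\begin{itemize}
\item We bound the motion of the control and of the hidden weights in terms of $\sum_k\beta_k/\lambda_k$ (Theorem~\ref{thm:collapse}). If this series converges and the initial distribution has full support, the control tends to zero with positive probability (Corollary~\ref{cor:collapse}).
\item For such an initial distribution, every nonincreasing rate $\delta_k$ at which the iterates converge to an exact solution, almost surely or in root mean square, satisfies $\sum_k\delta_k^3=\infty$ (Theorem~\ref{thm:main}). This holds for SGD and for the heavy ball method, regardless of the width and depth of the network.
\item For a problem with one sigmoid neuron, we prove almost sure convergence of SGD from every initial point at any rate $k^{-\rho}$ with $\rho<1/3$. With a larger step size for the hidden weight, any $\rho<1/2$ is attained (Theorem~\ref{thm:example}).
\end{itemize}

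Sections~\ref{sec:problem} and~\ref{sec:surrogates} describe the control problem and the surrogates. Section~\ref{sec:sgd} contains the lower bound, and Section~\ref{sec:example} the example. Section~\ref{sec:conclusions} discusses what remains open.

\section{PDE-constrained Optimization Under Uncertainty}\label{sec:problem}

We use the setting of \cite{GSW} after spatial discretization. Let $V$, $W'$, $\calZ$ and $\mathfrak J$ be finite-dimensional Hilbert spaces. Let $U$ be a compact metric space, and let $\bsy$ have a Borel probability distribution $\mu$ with support $U$. The map $A:U\to\mathcal L(V,W')$ is continuous with invertible values. Given $\calB\in\mathcal L(\calZ,W')$, $\calQ\in\mathcal L(V,\mathfrak J)$, $u_0\in\mathfrak J$ and $\alpha>0$, the problem is
\begin{equation}\label{eq:ocp}
\min_{z\in\calZ}\ \hat J(z),\qquad
\hat J(z):=\frac12\E_\bsy\big[\|\calQ A(\bsy)^{-1}\calB z-u_0\|^2\big]+\frac\alpha2\|z\|^2 .
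\end{equation}
We denote its unique minimizer by $z^*$ and the optimal state by $u^*(\bsy):=A(\bsy)^{-1}\calB z^*$. The function
\[
X(\bsy):=\langle \calQ u^*(\bsy)-u_0,\calQ u^*(\bsy)\rangle+\alpha\|z^*\|^2
\]
is the derivative of the sampled cost at $z^*$ in the direction $z^*$. It is bounded, and $\E_\bsy[X]=0$ by optimality.

\begin{assumption}\label{ass:noise}
The function $X$ is not identically zero.
\end{assumption}

Equivalently, $\|\calQ u^*(\bsy)-u_0/2\|$ is not constant in $\bsy$. The assumption implies $z^*\ne0$.

\section{Surrogates}\label{sec:surrogates}

We consider surrogates
\[
u(\theta,\bsy)=\Phi(\omega,\bsy)w,\qquad \theta=(w,\omega)\in\R^{n_1}\times\R^{n_2},
\]
with output weights $w$ and hidden weights $\omega$. Throughout, $\Phi:\R^{n_2}\times U\to\mathcal L(\R^{n_1},V)$ is bounded, and $\Phi$ and $\partial_\omega\Phi$ are continuous. Networks with the logistic activation $\sigma(s)=1/(1+e^{-s})$, as used in \cite[Section~7]{GSW}, are of this form. Their output bias is part of $w$.

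We collect the variables that enter linearly in $\xi:=(z,w)$, write $x:=(\xi,\omega)$, and set
\[
T(\omega,\bsy)\xi:=\big(\calQ\Phi(\omega,\bsy)w,\sqrt\alpha\,z\big),\qquad
R(\omega,\bsy)\xi:=A(\bsy)\Phi(\omega,\bsy)w-\calB z .
\]
Fix $L\ge1$ with $\|T\|^2\le L$ and $\|R\|^2\le L$ for all $(\omega,\bsy)$. The sampled cost and the penalty are
\[
f(x,\bsy):=\tfrac12\|T(\omega,\bsy)\xi-(u_0,0)\|^2,\qquad g(x,\bsy):=\tfrac12\|R(\omega,\bsy)\xi\|^2 .
\]
The penalized risk minimization (pRM) problem is to minimize $\Psi_\lambda(x):=\E_\bsy[f(x,\bsy)+\lambda g(x,\bsy)]$. The set of exact solutions is
\[
\calS:=\{x:\ z=z^*,\ u(\theta,\bsy)=u^*(\bsy)\text{ for all }\bsy\in U\}.
\]

We call $\omega$ \emph{rigid} if $G(\omega):=\E_\bsy[R(\omega,\bsy)^*R(\omega,\bsy)]$ is positive definite. This means that, with these hidden weights, the state equation holds exactly only for $\xi=0$. The rigid weights form an open set.

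\begin{assumption}\label{ass:rigid}
There exists a rigid $\omega$.
\end{assumption}

For sigmoid networks, rigidity is the typical case.

\begin{lemma}\label{lem:rigid}
Let $\mu$ be uniform on $U=[-1,1]^s$. Suppose that $z=0$ is the only control whose state $A(\bsy)^{-1}\calB z$ is independent of $\bsy$. Let the surrogate be a fully connected logistic network with biases, at least one hidden layer, and an affine output layer. Then Lebesgue almost every $\omega$ is rigid.
\end{lemma}

\begin{proof}
The function $\det G(\omega)$ is real analytic, so it suffices to find one rigid point. Choose the earlier layers so that one input $h(\bsy)$ of the last hidden layer is a strictly increasing function of $y_1$ alone. If there is only one hidden layer, take $h(\bsy)=y_1$. Let the last hidden layer compute $\sigma(N(h(\bsy)-t_i))$, where the $t_i$ are distinct interior values of $h$.

As $N\to\infty$, the matrix $G$ converges to the corresponding matrix for the features $1$ and $\mathbf 1_{\{h>t_i\}}$. Let $(z,w)$ be a null vector of this limit. The state of $z$ is continuous and agrees almost everywhere with a step function, so it is constant. Hence $z=0$. The limiting features are linearly independent, so $w=0$. The limit is thus positive definite, and so is $G$ for large $N$.
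\end{proof}

\begin{remark}
Consider a Galerkin discretization of $-\nabla\cdot((a_0+\sum_jy_j\psi_j)\nabla u)=z$ with homogeneous Dirichlet conditions and injective $\calB$. The hypothesis of Lemma~\ref{lem:rigid} on the controls holds as soon as one $\psi_j$ is positive almost everywhere. Indeed, a state that is independent of $\bsy$ satisfies $\int\psi_j|\nabla u|^2=0$.
\end{remark}

\section{Stochastic gradient descent for pRM problems}\label{sec:sgd}

We study Algorithm~\ref{alg:sgd}. For $m=0$ it is the penalized SGD method of \cite{GSW}, up to the factor $1/2$ in $g$. For $m>0$ it includes Polyak's heavy ball momentum \cite{Polyak}. We take $v_0=0$ except in Lemma~\ref{lem:energy} and Theorem~\ref{thm:collapse}.

\begin{algorithm}
\caption{Penalized SGD with momentum parameter $m\in[0,1)$.}\label{alg:sgd}
\begin{algorithmic}[1]
\Require $x_0$, $v_0$, $(\beta_k)$, $(\lambda_k)$, i.i.d.\ samples $\bsy^k\sim\mu$ independent of $x_0$.
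\For{$k=0,1,\dots$}
\State $p_k=\beta_k\nabla_x[f(x_k,\bsy^k)+\lambda_kg(x_k,\bsy^k)]$
\State $v_{k+1}=mv_k-p_k$, \quad $x_{k+1}=x_k+v_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

A schedule $(\beta_k,\lambda_k)_{k\ge0}$ is \emph{admissible} if it is deterministic and
\begin{equation}\label{eq:adm}
\beta_k>0,\quad \sum_k\beta_k=\infty,\quad 1\le\lambda_0\le\lambda_1\le\cdots,\quad
\gamma_k:=\beta_k\lambda_k\le\frac{(1-m)^3}{16L}.
\end{equation}
Up to its constant, the last condition is the usual bound of the step size by the inverse curvature. For large $\lambda_k$ it is weaker than the condition $\beta_k\lesssim\lambda_k^{-2}$ in \cite{GSW}. The step sizes need not be monotone.

We write $\calF_k$ for the $\sigma$-algebra generated by $x_0,\bsy^0,\dots,\bsy^{k-1}$. Superscripts $\xi$ and $\omega$ denote components. We abbreviate $e_k:=R(\omega_k,\bsy^k)\xi_k$ and $\nabla_\xi f_k:=\nabla_\xi f(x_k,\bsy^k)$.

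We will use the Robbins--Siegmund theorem \cite{RS}. It states that if nonnegative adapted sequences satisfy
\[
\E[V_{k+1}\mid\calF_k]\le(1+c_k)V_k-a_k+b_k,
\]
then, almost surely on $\{\sum_k(b_k+c_k)<\infty\}$, the sequence $V_k$ has a finite limit and $\sum_ka_k<\infty$.

As in \cite{GFJ}, momentum is handled through $\hat x_k:=x_k+\frac m{1-m}v_k$, which satisfies
\begin{equation}\label{eq:hat}
\hat x_{k+1}=\hat x_k-\frac{p_k}{1-m}.
\end{equation}
Both parts of the lower bound rest on the following pathwise inequality.

\begin{lemma}\label{lem:energy}
For an admissible schedule, $\calH_k:=\frac{1-m}2\|\hat\xi_k\|^2+\|v_k^\xi\|^2$ satisfies
\begin{equation}\label{eq:energy}
\calH_{k+1}\le \calH_k-\beta_k\langle\xi_k,\nabla_\xi f_k\rangle+\frac{4\beta_k^2}{(1-m)^3}\|\nabla_\xi f_k\|^2-\frac{\gamma_k}2\|e_k\|^2-\frac{1-m}2\|v_k^\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $v=v_k^\xi$ and $p=p_k^\xi$. Convexity and Young's inequality give
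\[
\|mv-p\|^2\le m\|v\|^2+\frac{\|p\|^2}{1-m},\qquad
\frac m{1-m}|\langle v,p\rangle|\le\frac{1-m}2\|v\|^2+\frac{\|p\|^2}{2(1-m)^3}.
\]
Together with \eqref{eq:hat}, these yield
\[
\calH_{k+1}-\calH_k\le-\langle\xi_k,p\rangle-\frac{1-m}2\|v\|^2+\frac{2\|p\|^2}{(1-m)^3}.
\]
Since $p=\beta_k\nabla_\xi f_k+\gamma_kR^*e_k$, we have $\langle\xi_k,p\rangle=\beta_k\langle\xi_k,\nabla_\xi f_k\rangle+\gamma_k\|e_k\|^2$ and $\|p\|^2\le2\beta_k^2\|\nabla_\xi f_k\|^2+2L\gamma_k^2\|e_k\|^2$. The claim follows from \eqref{eq:adm}.
\end{proof}

\subsection{Collapse of the control}

\begin{theorem}\label{thm:collapse}
Let $\omega^\circ$ be rigid and $m\in[0,1)$. There are $r_0,C_0>0$, independent of $u_0$ and of the admissible schedule, with the following property. Let $x_0,v_0$ be deterministic with $\|\omega_0-\omega^\circ\|\le r_0$ and $\|v_0\|\le1$. For $n\in\N\cup\{\infty\}$ put
\[
\eta_n:=\|\xi_0\|^2+\|v_0\|+\|u_0\|^2\sum_{k<n}\frac{\beta_k}{\lambda_k}.
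\]
Then, for $0<r\le r_0$,
\begin{equation}\label{eq:trap}
\PP\Big(\sup_{k\le n}\|\xi_k\|^2\le r\ \text{ and }\ \sum_{k<n}\|\omega_{k+1}-\omega_k\|\le r\Big)\ge1-\frac{C_0\eta_n}r .
\end{equation}
If $n=\infty$ and $\sum_k\beta_k/\lambda_k<\infty$, then $\xi_k\to0$ almost surely on this event.
\end{theorem}

\begin{proof}
We may assume $\eta_n<\infty$. Choose $r_0,\kappa>0$ such that $G(\omega)\ge\kappa\,\mathrm{id}$ whenever $\|\omega-\omega^\circ\|\le2r_0$. Let $\tau$ be the first index at which $\omega_k$ leaves this ball.

By the definition of $f$ and by \eqref{eq:adm},
\begin{align*}
\langle\xi_k,\nabla_\xi f_k\rangle&\ge\|T\xi_k\|^2-\sqrt L\|u_0\|\|\xi_k\|,\\
\frac{4\beta_k^2}{(1-m)^3}\|\nabla_\xi f_k\|^2&\le\frac{\beta_k}{\lambda_k}\big(\|T\xi_k\|^2+\|u_0\|^2\big).
\end{align*}
Moreover,
\[
\beta_k\sqrt L\|u_0\|\|\xi_k\|\le\frac\kappa4\gamma_k\|\xi_k\|^2+\frac L\kappa\|u_0\|^2\frac{\beta_k}{\lambda_k}.
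\]
On $\{k<\tau\}$ we have $\E[\|e_k\|^2\mid\calF_k]\ge\kappa\|\xi_k\|^2$. With $C_1:=1+L/\kappa$, Lemma~\ref{lem:energy} therefore gives, on this event,
\begin{equation}\label{eq:super}
\E[\calH_{k+1}\mid\calF_k]\le\calH_k-\frac\kappa4\gamma_k\|\xi_k\|^2-\frac{1-m}2\|v_k^\xi\|^2+C_1\|u_0\|^2\frac{\beta_k}{\lambda_k}.
\end{equation}
Note that $\calH_0\le C\eta_n$ and $\|\xi_k\|^2\le C\calH_k$. We sum \eqref{eq:super}, and we apply the maximal inequality to the nonnegative supermartingale $\calH_{k\wedge\tau}+C_1\|u_0\|^2\sum_{k\le j<n}\beta_j/\lambda_j$. This gives
\begin{equation}\label{eq:two}
\E\sum_{k<n\wedge\tau}\gamma_k\|\xi_k\|^2\le C\eta_n,\qquad
\PP\Big(\sup_{k\le n\wedge\tau}\|\xi_k\|^2>r\Big)\le\frac{C\eta_n}r .
\end{equation}

The gradient with respect to $\omega$ contains the factor $w$. For $k<\tau$ it follows that
\[
\|p_k^\omega\|\le C\beta_k\|\xi_k\|\big(\|u_0\|+\lambda_k\|\xi_k\|\big)\le C\Big(\gamma_k\|\xi_k\|^2+\|u_0\|^2\frac{\beta_k}{\lambda_k}\Big).
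\]
The recursion for $v_k$ and \eqref{eq:two} now imply
\[
\E\sum_{k<n\wedge\tau}\|\omega_{k+1}-\omega_k\|\le\frac1{1-m}\Big(\|v_0\|+\E\sum_{k<n\wedge\tau}\|p_k^\omega\|\Big)\le C\eta_n .
\]
By Markov's inequality this path length is at most $r$ with probability at least $1-C\eta_n/r$. In that case $\omega_k$ cannot leave the ball up to time $n$, so $n\wedge\tau=n$. Together with \eqref{eq:two}, this proves \eqref{eq:trap}.

For the last statement, apply the Robbins--Siegmund theorem to \eqref{eq:super}, stopped at $\tau$. Almost surely on $\{\tau=\infty\}$, the sequence $\calH_k$ converges, $v_k^\xi\to0$, and $\sum_k\gamma_k\|\xi_k\|^2<\infty$. Since $\sum_k\gamma_k=\infty$, the limit of $\calH_k$ is zero.
\end{proof}

\begin{remark}\label{rem:finite}
Theorem~\ref{thm:collapse} does not require $\calS\neq\emptyset$, and it also applies to bounded penalty parameters. Let $z^*\ne0$ and start from $x_0=(0,\omega^\circ)$, $v_0=0$. We have $\beta_k/\lambda_k\le\lambda_0^{-2}$. Hence there is $c>0$, independent of the schedule, such that with probability at least $1/2$,
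\[
\|z_k-z^*\|\ge\tfrac12\|z^*\|\qquad\text{for all }k\le c\lambda_0^2 .
\]
For the same starting point and a fixed schedule with $\sum_k\beta_k/\lambda_k<\infty$, the probability that $z_k\to0$ tends to one as $u_0\to0$.
\end{remark}

One might hope to avoid the collapse by a long initial phase with a moderate penalty. The next lemma shows that the trap remains accessible at every time. It uses the classical interpretation of the heavy ball method as a damped mechanical system.

\begin{lemma}\label{lem:reach}
Fix an admissible schedule, $n\ge1$, samples $\bsy^0,\dots,\bsy^{n-1}$ and hidden weights $\omega^\circ$. There is an $x_0$ such that Algorithm~\ref{alg:sgd} with $v_0=0$ satisfies
\[
x_n=(0,\omega^\circ),\qquad \|v_n\|^2\le8\|u_0\|^2\sum_{k<n}m^{n-1-k}\beta_k ,
\]
where $0^0:=1$.
\end{lemma}

\begin{proof}
Let $\ell_k(x):=\beta_k[f(x,\bsy^k)+\lambda_kg(x,\bsy^k)]$. By \eqref{eq:adm},
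\begin{equation}\label{eq:growth}
0\le\ell_k(x)\le\tfrac32L\gamma_k\|\xi\|^2+\beta_k\|u_0\|^2\le\tfrac3{32}(1-m)^2\|\xi\|^2+\beta_k\|u_0\|^2 .
\end{equation}
Suppose first that $m>0$, and put $\pi_k:=m^{n-1-k}$. For paths $x_0,\dots,x_n$ with fixed endpoint $x_n=(0,\omega^\circ)$, define
\[
\mathcal K:=\sum_{k<n}\pi_k\|x_{k+1}-x_k\|^2,\qquad \mathcal I:=\frac12\mathcal K-\sum_{k<n}\pi_k\ell_k(x_k).
\]
Since $\xi_n=0$, we have $\sqrt{\pi_k}\|\xi_k\|\le\sum_{j=k}^{n-1}m^{(j-k)/2}\sqrt{\pi_j}\|x_{j+1}-x_j\|$. Young's convolution inequality gives
\[
\sum_{k<n}\pi_k\|\xi_k\|^2\le(1-\sqrt m)^{-2}\mathcal K\le4(1-m)^{-2}\mathcal K .
\]
With \eqref{eq:growth} we obtain $\mathcal I\ge\frac18\mathcal K-\|u_0\|^2\sum_{k<n}\pi_k\beta_k$. Thus $\mathcal I$ is coercive and has a minimizer. Its stationarity conditions are
\[
x_{k+1}-x_k=m(x_k-x_{k-1})-\nabla\ell_k(x_k),\qquad 0\le k<n,
\]
with $x_{-1}:=x_0$. This is Algorithm~\ref{alg:sgd} with $v_0=0$. The constant path has $\mathcal I\le0$, so the minimizer satisfies $\|v_n\|^2\le\mathcal K\le8\|u_0\|^2\sum_{k<n}\pi_k\beta_k$.

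For $m=0$, choose $x_{n-1},\dots,x_0$ successively, taking for $x_k$ a minimizer of $\frac12\|x_{k+1}-x\|^2-\ell_k(x)$. This function is coercive by \eqref{eq:growth}, and its minimizer satisfies $x_{k+1}=x_k-\nabla\ell_k(x_k)$. The bound on $v_n$ follows as above from the term $k=n-1$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Let Assumption~\ref{ass:rigid} hold, let $m\in[0,1)$, and let the law of $x_0$ have full support. For every admissible schedule with $\sum_k\beta_k/\lambda_k<\infty$, we have $\PP(z_k\to0)>0$.
\end{corollary}

\begin{proof}
Take $\omega^\circ,r_0,C_0$ from Theorem~\ref{thm:collapse}, let $c:=\min\{1,r_0/(4C_0)\}$, and consider the open set
\[
O:=\{(x,v):\ \|\omega-\omega^\circ\|<r_0,\ \|\xi\|^2+\|v\|<c\}.
\]
We have $\beta_k^2\le\beta_k/\lambda_k\to0$. We can therefore choose $n$ so large that $\|u_0\|^2\sum_{k\ge n}\beta_k/\lambda_k<c$ and that the bound in Lemma~\ref{lem:reach} gives $\|v_n\|<c$.

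For every choice of the first $n$ samples, the set of initial points with $(x_n,v_n)\in O$ is open and nonempty. By Fubini's theorem, $\PP((x_n,v_n)\in O)>0$. On this event we apply Theorem~\ref{thm:collapse} to the schedule shifted by $n$, with $r=r_0$. It gives $\PP(z_k\to0\mid\calF_n)\ge1/2$.
\end{proof}

\subsection{Lower bound on the rate of convergence}

Let $(\delta_k)$ be a positive nonincreasing sequence. We say that Algorithm~\ref{alg:sgd} \emph{converges at rate $\delta_k$} if there is a random vector $x_\infty$ with values in $\calS$ such that
\[
\|x_k-x_\infty\|=O(\delta_k)\ \text{ almost surely,}\qquad\text{or}\qquad \E[\|x_k-x_\infty\|^2]=O(\delta_k^2).
\]
As in \cite{GSW}, the error includes the control and the surrogate parameters. The limit is allowed to be random because a network may represent $u^*$ in many ways.

\begin{lemma}\label{lem:rate}
Let Assumption~\ref{ass:noise} hold and let the schedule be admissible. If Algorithm~\ref{alg:sgd} converges at a rate with $\sum_k\delta_k^3<\infty$, then $\sum_k\beta_k/\lambda_k<\infty$.
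\end{lemma}

\begin{proof}
Put $\Delta_k:=\|x_k-x_\infty\|+\|v_k\|$. Since $v_k=x_k-x_{k-1}$, we may replace $\delta_k$ by $\delta_{k-1}$ and assume that $\Delta_k$ obeys the same rate. Divide $\N_0$ into consecutive blocks $I_j=\{k_j,\dots,k_{j+1}-1\}$ with $1\le\sum_{k\in I_j}\beta_k\le2$. Define $\bar\delta_j:=\delta_{k_j}$ and
\[
s_j^2:=\sum_{k\in I_j}\beta_k^2,\qquad N_j:=\sum_{k\in I_j}\beta_kX(\bsy^k),\qquad
D_j^2:=\Delta_{k_j}^2+\Delta_{k_{j+1}}^2+\sum_{k\in I_j}\beta_k\Delta_k^2 .
\]

We have $\E N_j=0$, $\E N_j^2=s_j^2\,\E_\bsy[X^2]$ and $\E N_j^4\le3\|X\|_\infty^4s_j^4$. H\"older's inequality gives $\E(N_j)_+=\frac12\E|N_j|\ge cs_j$. By the Paley--Zygmund inequality there is $c_0>0$ such that $\PP(N_j\ge c_0s_j)\ge c_0$ for all $j$.

In either mode of convergence there is an $M$ such that, for all large $j$,
\[
\PP\big(\|x_\infty\|\le M,\ D_j\le M\bar\delta_j\big)>1-c_0 .
\]
For each large $j$ we can thus fix an outcome with
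\[
N_j\ge c_0s_j,\qquad \|x_\infty\|\le M,\qquad D_j\le M\bar\delta_j .
\]
We use this outcome to derive two deterministic inequalities for the schedule. The constants below do not depend on $j$.

Since $\Phi$ is bounded and locally Lipschitz in $\omega$, uniformly in $\bsy$, we have $\sup_\bsy\|u(\theta_k,\bsy)-u^*(\bsy)\|\le C\Delta_k$. Consequently,
\begin{gather*}
\|e_k\|\le C\Delta_k,\qquad \|\nabla_\xi f_k\|^2\le C(1+\Delta_k^2),\\
\big|\langle\xi_k,\nabla_\xi f_k\rangle-X(\bsy^k)\big|+\big|\calH_k-\tfrac{1-m}2\|\xi_\infty\|^2\big|\le C(\Delta_k+\Delta_k^2).
\end{gather*}
Also $\sum_{k\in I_j}\beta_k\Delta_k\le\sqrt2D_j$.

First, summing the $z$-component of \eqref{eq:hat} gives
\[
(1-m)(\hat z_{k_j}-\hat z_{k_{j+1}})=\sum_{k\in I_j}\beta_k\big(\alpha z_k-\lambda_k\calB^*e_k\big).
\]
It follows that $\alpha\|z^*\|\le C\lambda_{k_{j+1}}\bar\delta_j$. Since $z^*\neq0$,
\begin{equation}\label{eq:bias}
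1/\lambda_{k_{j+1}}\le C\bar\delta_j .
\end{equation}
In particular $\lambda_k\to\infty$. By \eqref{eq:adm}, $\beta_k\to0$ and hence $s_j\to0$.

Second, summing \eqref{eq:energy} over $I_j$ and dropping its last two terms gives
\[
c_0s_j\le N_j\le C\bar\delta_j+Cs_j^2 .
\]
Thus $s_j\le C\bar\delta_j$ for large $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
1\le|I_j|\,s_j^2\le C|I_j|\,\bar\delta_j^2 .
\end{equation}

If $\bar\delta_{j+1}\ge\bar\delta_j/2$, then \eqref{eq:noise} yields $\bar\delta_j\le8C|I_j|\bar\delta_{j+1}^3\le8C\sum_{k\in I_j}\delta_k^3$. Otherwise $\bar\delta_j\le2(\bar\delta_j-\bar\delta_{j+1})$. Both bounds are summable, so $\sum_j\bar\delta_j<\infty$. Finally, \eqref{eq:bias} gives $\sum_{k\in I_{j+1}}\beta_k/\lambda_k\le2C\bar\delta_j$, which proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
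Let Assumptions~\ref{ass:noise} and~\ref{ass:rigid} hold, let $m\in[0,1)$, and let the law of $x_0$ have full support. If Algorithm~\ref{alg:sgd} with an admissible schedule converges at rate $\delta_k$, then
\[
\sum_k\delta_k^3=\infty .
\]
In particular, no admissible schedule gives the rate $k^{-\rho}$ for any $\rho>1/3$.
\end{theorem}

\begin{proof}
Suppose that $\sum_k\delta_k^3<\infty$. By Lemma~\ref{lem:rate} and Corollary~\ref{cor:collapse}, $z_k\to0$ with positive probability. But $\delta_k\to0$, so $z_k\to z^*\ne0$ in probability. This is a contradiction.
\end{proof}

\section{Application to a sigmoid neuron}\label{sec:example}

We now show that the exponent $1/3$ is attained in the limit, and that a second step size can remove the barrier. Let $V=W'=\calZ=\mathfrak J=\R$ and $\calB=\calQ=\alpha=u_0=1$. Let
\begin{equation}\label{eq:example}
U=\{-1,1\},\quad \mu(\{1\})=\tfrac23,\quad A(y)=\tfrac14(9-3y),\quad u(\theta,y)=w\,\sigma(\omega y).
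\end{equation}
Up to normalization, this is a one-mode discretization of a diffusion equation with an affine random coefficient. Since $1/A(y)=\sigma(y\ln2)$, the set $\calS$ consists of the single point $x^*$ with
\[
z^*=w^*=\tfrac5{12},\qquad \omega^*=\ln2 .
\]
We have $X(1)=-35/1296$, so Assumption~\ref{ass:noise} holds. We may take $L=10$.

Put $d:=w-z$ and $\eps:=\sigma(\omega)-\frac23\in(-\frac23,\frac13)$. Then $\sigma(\omega y)=1/A(y)+\eps y$, and the residual is $e=d+w\eps\,yA(y)$. Using $\E_y[yA(y)]=0$ and $\E_y[A(y)^2]=\frac92$, we find
\begin{equation}\label{eq:Psi}
\Psi_\lambda(x)=\tfrac12\big(\tfrac13+\tfrac23\eps+\eps^2\big)w^2-\big(\tfrac59+\tfrac13\eps\big)w+\tfrac12+\tfrac12z^2+\tfrac\lambda2\big(d^2+\tfrac92w^2\eps^2\big).
\end{equation}
Every $\omega\ne\omega^*$ is rigid. Hence Theorem~\ref{thm:main} applies to this problem.

We take $m=0$ and allow the hidden weight its own step size $\beta_k'$:
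\begin{equation}\label{eq:tworate}
\xi_{k+1}=\xi_k-\beta_k\nabla_\xi(f+\lambda_kg)(x_k,y^k),\qquad
\omega_{k+1}=\omega_k-\beta_k'\partial_\omega(f+\lambda_kg)(x_k,y^k).
\end{equation}
The proof of convergence needs a standard estimate for scalar stochastic recursions.

\begin{lemma}\label{lem:scalar}
Let $\eta_k=c(k+1)^{-b}$ with $c>0$ and $0<b<1$, and let
\[
Y_{k+1}=(1-\eta_k)Y_k+\eta_k(F_k+M_k).
\]
Suppose that $M_k$ is $\calF_{k+1}$-measurable, $\E[M_k\mid\calF_k]=0$ and $|M_k|\le\bar M_k$. Suppose further that $\bar M_k$ is $\calF_k$-measurable and almost surely $O(k^{-q_0})$, where $q_0\ge0$. Then the following hold almost surely.
\begin{itemize}
\item[(i)] If $F_k\to0$, then $Y_k\to0$.
\item[(ii)] If $0\le q<q_0+b/2$ and $|F_k|\le o(1)|Y_k|+O(k^{-q})$, then $Y_k=O(k^{-q})$.
\end{itemize}
\end{lemma}

\begin{proof}
We use an elementary fact of Chung's type \cite{Chung}. Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\eta_k/2)a_k+\eta_kb_k$ for large $k$. Then $b_k\to0$ implies $a_k\to0$, because $\sum_k\eta_k=\infty$. Also $b_k=O(k^{-q})$ implies $a_k=O(k^{-q})$, by induction, because $1/k=o(\eta_k)$.

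Let $Z_0=0$ and $Z_{k+1}=(1-\eta_k)Z_k+\eta_kM_k$. Multiply $M_k$ by the indicator of $\{\bar M_k\le N(k+1)^{-q_0}\}$. This preserves the martingale property and changes nothing on an event whose probability tends to one as $N\to\infty$. Now $Z_k$ is a sum of bounded martingale differences, and by the fact above the squares of their bounds add up to $O(k^{-2q_0-b})$. The Azuma--Hoeffding inequality and the Borel--Cantelli lemma give $Z_k=O(k^{-q_0-b/2}\sqrt{\log k})$ almost surely.

For large $k$ we have $|Y_{k+1}-Z_{k+1}|\le(1-\eta_k)|Y_k-Z_k|+\eta_k|F_k|$. In case (ii), $|F_k|\le\frac12|Y_k-Z_k|+O(k^{-q})$ for large $k$. Both claims follow from the fact above.
\end{proof}

\begin{theorem}\label{thm:example}
Let $0<\rho<1/2$, and let $a$ satisfy $1-\rho\le a<1$ and $a>2\rho$. Apply \eqref{eq:tworate} to problem \eqref{eq:example} with
\[
\lambda_k=(k+1)^\rho,\qquad \beta_k=\tfrac1{160}(k+1)^{-a},\qquad \beta_k'=\tfrac1{160}(k+1)^{\rho-1}.
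\]
Then, for every initial point, $\|x_k-x^*\|=O(k^{-\rho})$ almost surely. In particular:
\begin{itemize}
\item[(i)] For every $\rho<1/3$, Algorithm~\ref{alg:sgd} with $m=0$ attains the rate $k^{-\rho}$ with an admissible schedule, namely the one with $a=1-\rho$.
\item[(ii)] For every $\rho<1/2$, the iteration \eqref{eq:tworate} with two step sizes attains the rate $k^{-\rho}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\gamma_k':=\beta_k'\lambda_k$ and $\Lambda_k:=\lambda_k\beta_k/\beta_k'=(k+1)^{1-a}$. Choose $\vartheta$ with $\max\{0,4\rho-1\}<\vartheta<a+2\rho-1$ and put $\nu_k:=(k+1)^\vartheta$. We will use the relations
\begin{equation}\label{eq:rel}
\begin{gathered}
\gamma_k\le\gamma_k'\to0,\qquad \beta_k\le\lambda_k^{-2},\qquad \Lambda_k\le\lambda_k,\qquad 0\le\Lambda_{k+1}-\Lambda_k\le160\beta_k,\\
\nu_k\to\infty,\qquad \gamma_k'\lambda_k^2=o(\nu_k),\qquad \nu_k=o(\lambda_k^2),\qquad \sum_k\beta_k\nu_k\lambda_k^{-2}<\infty .
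\end{gathered}
\end{equation}
The index $k$ is omitted where no confusion can arise.

\medskip\noindent\emph{Step 1: Boundedness of $\xi_k$.}
Expanding the square and using $L\gamma_k\le1$ gives
\[
\|\xi_{k+1}\|^2\le\|\xi_k\|^2-2\beta_k\langle\xi_k,\nabla_\xi f_k\rangle+2\beta_k^2\|\nabla_\xi f_k\|^2 .
\]
By \eqref{eq:Psi},
\begin{equation}\label{eq:radial}
\E_y\langle\xi,\nabla_\xi f(x,y)\rangle\ge\tfrac29\|\xi\|^2-\|\xi\|,
\end{equation}
which is positive for $\|\xi\|\ge5$. Let $V_k:=(\|\xi_k\|^2-25)_+^2$. From $(s+s')_+^2\le s_+^2+2s_+s'+s'^2$ we obtain $\E[V_{k+1}\mid\calF_k]\le V_k+C\beta_k^2(1+V_k)$. Since $a>1/2$, the Robbins--Siegmund theorem shows that $\sup_k\|\xi_k\|<\infty$ almost surely.

From now on, constants may depend on this supremum, and inequalities are asserted for $k$ beyond a random index. This suffices for the Robbins--Siegmund theorem: one takes for $b_k$ the positive part of $\E[V_{k+1}\mid\calF_k]-V_k+a_k$, which is adapted.

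\medskip\noindent\emph{Step 2: A Lyapunov inequality.}
Define
\begin{gather*}
t:=w-z^*,\qquad S:=w+z-2z^*=2t-d,\qquad \zeta:=\tfrac92\lambda w\eps^2,\\
r:=|d|+|w\eps|+\lambda^{-1},\qquad \calD:=t^2+\zeta^2+\nu d^2,\\
P:=\frac14S^2+\frac\nu{2\lambda}d^2,\qquad
\Theta(\omega):=\frac92\int_{\omega^*}^\omega\frac{(\sigma(s)-2/3)^3}{\sigma'(s)}\,\mathrm ds .
\end{gather*}
The function $\Theta$ decreases to the left of $\omega^*$ and increases to the right, and $\Theta\asymp\eps^4$ near $\omega^*$. We claim that
\begin{equation}\label{eq:lyap}
\E[P_{k+1}+\Lambda_k\Theta(\omega_{k+1})\mid\calF_k]\le P_k+\Lambda_k\Theta(\omega_k)-\tfrac15\beta_k\calD_k+C\beta_k\nu_k\lambda_k^{-2}.
\end{equation}

Call a quantity \emph{negligible} if it is bounded by $o(1)\calD+C\nu\lambda^{-2}$. Since $w^2\eps^2=\frac29w\zeta/\lambda$ and $d$ is bounded,
\begin{equation}\label{eq:r}
r^2\le C\big(d^2+|\zeta|/\lambda+\lambda^{-2}\big),\qquad \lambda^2r^4\le C\big(\lambda^2d^2+\zeta^2+\lambda^{-2}\big).
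\end{equation}
We have $|\zeta|/\lambda\le\zeta^2/\nu+\nu\lambda^{-2}$ and $\beta\nu|\zeta|\le\nu\lambda^{-2}(1+\zeta^2)$. Hence \eqref{eq:rel} and \eqref{eq:r} show that
\begin{equation}\label{eq:negl}
r^2,\qquad \gamma\nu r^2,\qquad \gamma'\lambda^2r^4\qquad\text{are negligible.}
\end{equation}

We first treat the terms of first order. Differentiating \eqref{eq:Psi} and using $-\frac13\eps=\frac45\eps t-\frac45w\eps$, we get
\begin{align}
(\partial_w+\partial_z)\Psi_\lambda&=\big(\tfrac43+\tfrac45\eps\big)t+\zeta+O(r),\label{eq:gS}\\
(\partial_w-\partial_z)\Psi_\lambda&=2\lambda d+\zeta+O(1),\label{eq:gd}\\
\partial_\omega\Psi_\lambda&=\sigma'(\omega)\,w\,\big(\tfrac92\lambda w\eps-\tfrac13+(\tfrac13+\eps)w\big).\label{eq:go}
\end{align}
The last identity gives $\lambda\Theta'\partial_\omega\Psi_\lambda=\zeta(\zeta+\frac45\eps t+O(r))$. With $\kappa:=1+\frac45\eps\in(0,2)$,
\[
\big(\tfrac13+\kappa\big)t^2+\kappa t\zeta+\zeta^2=\tfrac13t^2+\kappa\big(t+\tfrac12\zeta\big)^2+\big(1-\tfrac14\kappa\big)\zeta^2\ge\tfrac13(t^2+\zeta^2).
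\]
Since $S/2=t+O(r)$, Young's inequality yields
\begin{align}
\tfrac12S(\partial_w+\partial_z)\Psi_\lambda+\lambda\Theta'\partial_\omega\Psi_\lambda&\ge\tfrac14(t^2+\zeta^2)-Cr^2,\label{eq:diss}\\
\nu\lambda^{-1}d\,(\partial_w-\partial_z)\Psi_\lambda&\ge\nu d^2-C\nu\lambda^{-2}(1+\zeta^2).\notag
\end{align}
Keep the weights $\nu/\lambda$ and $\Lambda$ fixed for the moment. As $\Lambda\beta'=\lambda\beta$, the expected first-order change of $P+\Lambda\Theta$ is $-\beta$ times the sum of the two left-hand sides. It is at most $-\frac14\beta\calD$ plus $\beta$ times a negligible quantity.

We next bound the Taylor remainders. For both values of $y^k$, we have $|e_k|\le Cr$ and therefore
\begin{equation}\label{eq:incr}
\|\xi_{k+1}-\xi_k\|\le C\gamma r,\qquad |\omega_{k+1}-\omega_k|\le C\gamma'\sigma'(\omega_k)|w|\,r .
\end{equation}
The remainder for $P$ is at most $C(1+\nu/\lambda)\gamma^2r^2\le C\beta(r^2+\gamma\nu r^2)$. Since $|\sigma''|\le\sigma'$, we have $|\Theta''|\le C\eps^2/\sigma'$, and $\sigma'$ changes by a bounded factor between $\omega_k$ and $\omega_{k+1}$. The remainder for $\Lambda\Theta$ is thus at most
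\[
C\Lambda(\eps^2+r^2)\gamma'^2w^2r^2\le C\Lambda\gamma'^2r^4=C\beta\,\gamma'\lambda^2r^4 .
\]
Finally, updating the weight $\nu/\lambda$ changes $P_{k+1}$ by at most
\[
\frac{C\nu}{k\lambda}d_{k+1}^2\le o(\beta)\,\nu d^2+C\beta\,\gamma\nu r^2 .
\]
By \eqref{eq:negl}, each of these three terms is $\beta$ times a negligible quantity. This proves \eqref{eq:lyap}.

\medskip\noindent\emph{Step 3: Convergence.}
Divide \eqref{eq:lyap} by $\Lambda_k$, which is nondecreasing and at least one. Note that $\beta_k/\Lambda_k=\beta_k'/\lambda_k=1/(160(k+1))$. The Robbins--Siegmund theorem shows that $P_k/\Lambda_k+\Theta(\omega_k)$ converges and that $\sum_k\calD_k/(k+1)<\infty$.

Since the harmonic series diverges, $\calD_k\to0$ along a subsequence. Along it we have $w\to z^*$ and $\lambda\eps^2\to0$, and hence
\begin{equation}\label{eq:subseq}
P+\Lambda\Theta\le C(\calD+\lambda\eps^4)\to0 .
\end{equation}
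The limit of $P_k/\Lambda_k+\Theta(\omega_k)$ is therefore zero, and $\omega_k\to\omega^*$.

By \eqref{eq:incr} and $1\le C(t^2+w^2)$, we now have, for both values of $y^k$,
\[
\Theta(\omega_{k+1})\le C(\eps^4+r^4)\le C(\eps^4t^2+r^2).
\]
This is negligible because $\eps_k\to0$. As $\Lambda_{k+1}-\Lambda_k\le160\beta_k$, inequality \eqref{eq:lyap} remains true with $\Lambda_{k+1}$ on the left and $\frac16$ in place of $\frac15$. So $P_k+\Lambda_k\Theta(\omega_k)$ converges, and its limit is zero by \eqref{eq:subseq}. In particular $S_k\to0$.

By \eqref{eq:gd} and \eqref{eq:incr}, the sequence $d_k$ satisfies the recursion of Lemma~\ref{lem:scalar} with
\begin{equation}\label{eq:recd}
\eta_k=2\gamma_k,\qquad F_k=O(\eps_k^2+\lambda_k^{-1}),\qquad \bar M_k=O(r_k).
\end{equation}
Here and below, $\bar M_k$ is the maximum of $|M_k|$ over the two values of $y^k$. Part (i) of the lemma gives $d_k\to0$. Thus $x_k\to x^*$.

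\medskip\noindent\emph{Step 4: The rate.}
Let $\varphi_k:=\omega_k-\omega^*$. We have $\sigma'(\omega^*)=\frac29$. By \eqref{eq:go} and \eqref{eq:incr}, $\varphi_k$ satisfies the recursion of Lemma~\ref{lem:scalar} with
\begin{equation}\label{eq:reco}
\eta_k=\tfrac29(z^*)^2\gamma_k',\qquad |F_k|\le o(1)|\varphi_k|+O(\lambda_k^{-1}),\qquad \bar M_k=O(r_k).
\end{equation}
The decay exponents of $\gamma_k'$ and $\gamma_k$ both lie in $[1-2\rho,1)$. Suppose that $r_k=O(k^{-q_0})$ almost surely. Applying part (ii) of the lemma to \eqref{eq:reco} and then to \eqref{eq:recd} gives $r_k=O(k^{-q})$ with $q=\min\{\rho,\,q_0+(1-2\rho)/4\}$. Starting from $q_0=0$, finitely many repetitions give
\[
|d_k|+|\varphi_k|=O(k^{-\rho}).
\]

It follows that $\zeta_k=O(k^{-\rho})$. Moreover $\lambda(\partial_w+\partial_z)g=\lambda e\,\eps\,yA(y)$ is bounded. By \eqref{eq:gS}, $S_k$ satisfies the recursion with $\eta_k=\frac23\beta_k$, $F_k=O(k^{-\rho})$ and $\bar M_k=O(1)$. Since $\rho<a/2$, the lemma gives $S_k=O(k^{-\rho})$. This proves the rate.

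For $a=1-\rho$ we have $\beta_k'=\beta_k$, the schedule is admissible, and the condition $a>2\rho$ means $\rho<1/3$. This is (i). For (ii), take any $a<1$ that is sufficiently close to one.
\end{proof}

\begin{remark}
In this example the collapse is not caused by a spurious stationary point of the pRM problem. At a stationary point of $\Psi_\lambda$ we have $\|\xi\|\le5$ by \eqref{eq:radial}, and $d=z/\lambda$. Then \eqref{eq:diss} and \eqref{eq:r} give $t,\zeta=O(1/\lambda)$. Thus all stationary points of $\Psi_\lambda$ tend to $x^*$ as $\lambda\to\infty$. Nevertheless, under Gaussian initialization, every admissible schedule with $\sum_k\beta_k/\lambda_k<\infty$ sends the control to zero with positive probability.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Under our assumptions, the one-shot iteration can converge reliably from a random initial point of full support only if $\sum_k\beta_k/\lambda_k=\infty$. This limits the convergence exponent to $1/3$, even when the network represents the optimal state exactly. The example shows that this exponent cannot be lowered for almost sure convergence. We have not proved a matching upper bound in mean square.

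The lower bound concerns the iterates themselves and a single infinite schedule fixed in advance. It does not cover averaged iterates, schedules tuned to a finite horizon, or penalty parameters that react to the iterates. The probability of collapse in Corollary~\ref{cor:collapse} may be very small after a long initial phase, whereas Remark~\ref{rem:finite} describes cases in which it is close to one.

Heavy ball momentum does not remove the barrier, while a larger step size for the hidden weight removes it in the example. This suggests that the advantage of ADAM reported in \cite{GSW} may come from its coordinatewise scaling. Proving this, and extending Theorem~\ref{thm:example} to larger networks, remain open.

\end{document}
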